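# Information based complexity for high dimensional functions with sparse gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the dimension-free complexity of sparse functions survives when the relevant variables may change from point to point, that is, when only the gradient is $s$-sparse. We show that it does. For Hölder smoothness $\alpha>1$, the randomized complexity of both global optimization and uniform approximation has exact order $\varepsilon^{-s/\alpha}$, uniformly in the dimension, although the function may depend on every variable. The reason is a rigidity theorem. A $C^1$ function with $s$-sparse gradient takes each of its values on an entire coordinate flat of codimension $s$. It is a sum of $s$-variate functions, and it can be evaluated by reading $s(s+1)/2$ adaptively chosen coordinates. The last number is best possible for every $s$.

*Keywords:* Curse of dimensionality; Decision trees; Information based complexity; Randomized algorithms; Sparse gradients

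## 1. Introduction

Sparsity is usually motivated by the observation that a complex system responds to only a few of its inputs at a time. The standard model assumes more, namely that these are always the same few inputs. Under that model, Han and Yuan [9], building on [5,6,19], showed that a smooth function can be minimized with a number of queries that does not depend on the ambient dimension. Their algorithm hashes the coordinates so as to separate the members of one fixed small set. We ask what happens when no such set exists.

Write $\alpha=r+\beta$ with an integer $r\ge1$ and $0<\beta\le1$. Let $\mathcal H^\alpha([0,1]^d)$ consist of the $C^r$ functions whose partial derivatives of order $r$ satisfy
$$|D^{(l)}f(x)-D^{(l)}f(y)|\le\|x-y\|_\infty^\beta .$$
The class $\mathcal F_{\alpha,d,s}$ of [9] contains those members that depend on at most $s$ variables. Put $[d]=\{1,\dots,d\}$ and $\sigma_f(x)=\{j\in[d]:\partial_jf(x)\neq0\}$. We say that $f$ has *$s$-sparse gradient* if $|\sigma_f(x)|\le s$ for every $x$, and we study
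$$\mathcal G_{\alpha,d,s}=\{f\in\mathcal H^\alpha([0,1]^d): f\text{ has $s$-sparse gradient}\}.$$
This class is much larger than $\mathcal F_{\alpha,d,s}$. For example, if $\phi_2,\dots,\phi_d$ are small smooth bumps with disjoint supports, then $\sum_{j\ge2}\phi_j(x_1)x_j$ lies in $\mathcal G_{\alpha,d,2}$ and depends on all $d$ variables.

Gradient sparsity with varying support is a familiar hypothesis in zeroth-order optimization [4,15,18]. The guarantees there concern convex functions or stationary points, and they grow with $d$. Related models include sums of few low dimensional components [16] and regression functions of low local dimensionality [11]. For global optimization or uniform approximation on $\mathcal G_{\alpha,d,s}$, we know of no published improvement on the rate $\varepsilon^{-d/\alpha}$ of the full Hölder class.

### 1.1. Information based complexity

We use the model of [9]. An algorithm obtains exact values of $f$ at adaptively chosen points. For OPT it must return $\min f$ to within $\varepsilon$. For APP it must return a continuous function within $\varepsilon$ of $f$ in the uniform norm $\|\cdot\|$.

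For a class $\mathcal C$ and either problem P, let $n^{\det}_\varepsilon(\mathcal C,\mathrm P)$ be the least number of queries with which a deterministic algorithm succeeds on all of $\mathcal C$. Let $n^{\rm ran}_\varepsilon(\mathcal C,\mathrm P;\delta)$ be the corresponding number for randomized algorithms that succeed on each $f\in\mathcal C$ with probability at least $1-\delta$.

Throughout, $\alpha>1$, $s\in\mathbb N$ and $\delta\in(0,1)$ are fixed, while $d\ge\max(s,2)$ and $0<\varepsilon\le1/2$. Constants may depend on $\alpha,s,\delta$, but never on $d$ or $\varepsilon$.

### 1.2. Summary of results

Our benchmark is the following result for a fixed support.

**Theorem 1** ([5,9,19]). *We have*
$$n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{OPT};\delta)\asymp\varepsilon^{-s/\alpha},\qquad n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{APP};\delta)=O(\varepsilon^{-s/\alpha}+\log d).$$
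*The deterministic complexity of either problem is $O(\varepsilon^{-s/\alpha}\log d)$.*

Our main result is that a moving support does not raise the order of the randomized complexity.

**Theorem 2.** *Uniformly in $d$ and $\varepsilon$,*
$$n^{\rm ran}_\varepsilon(\mathcal G_{\alpha,d,s},\mathrm{OPT};\delta)\asymp n^{\rm ran}_\varepsilon(\mathcal G_{\alpha,d,s},\mathrm{APP};\delta)\asymp\varepsilon^{-s/\alpha}.$$

The lower bounds follow from Theorem 1 (see also [14]), because $\mathcal F_{\alpha,d,s}\subseteq\mathcal G_{\alpha,d,s}$ and APP is at least as hard as OPT. Only the upper bounds need proof. The deterministic bounds also carry over.

**Theorem 3.** *There is a constant $c>0$ such that*
$$n^{\det}_\varepsilon(\mathcal F_{\alpha,d,s},\mathrm{OPT})\le n^{\det}_\varepsilon(\mathcal G_{\alpha,d,s},\mathrm{OPT})\le(r+1)^s\,n^{\det}_{c\varepsilon}(\mathcal F_{\alpha,d,s},\mathrm{OPT}).$$
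*Moreover, $n^{\det}_\varepsilon(\mathcal G_{\alpha,d,s},\mathrm{APP})=O(\varepsilon^{-s/\alpha}\log d)$. Both upper bounds are attained with nonadaptive queries.*

These results rest on a structure theorem, for which we need three notions.

- A *flat* of codimension $|S|$ is a set $\{y\in[0,1]^d:y_S=x_S\}$.
- A function has *order* at most $k$ if it is a sum of functions of at most $k$ variables each.
- A function has *depth* at most $D$ if it is constant, or if $D\ge1$ and there is a coordinate such that fixing it at any value leaves a function of depth at most $D-1$. This is the depth of a decision tree that reads one coordinate exactly at each node.

**Theorem 4.** *Let $f\in C^1([0,1]^d)$ have $s$-sparse gradient. Then*

(a) *every nonempty level set of $f$ contains a flat of codimension $s$;*

(b) *$f$ has depth at most $D_s:=s(s+1)/2$;*

(c) *$f$ has order at most $s$.*

*For every $s$, some $C^\infty$ function with $s$-sparse gradient has depth exactly $D_s$.*

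Part (a) drives optimization. For approximation, part (b) removes the dimension, and part (c) is what makes the exponent $s/\alpha$ instead of $D_s/\alpha$.

Section 2 proves Theorem 4. Sections 3 and 4 treat optimization and approximation. Section 5 discusses related classes and shows that continuity of the gradient cannot be dropped. Section 6 concludes.

## 2. The structure of functions with sparse gradients

We write $(x_T,y_{-T})$ for the point that agrees with $x$ on $T$ and with $y$ elsewhere, and abbreviate it to $(x_T,0)$ when $y=0$.

### 2.1. Flats and depth

**Lemma 1.** *Let $f\in C^1([0,1]^d)$ and let $O\subseteq\mathbb R$ be open. Suppose that $x$ maximizes $|\sigma_f|$ over $f^{-1}(O)$, and put $S=\sigma_f(x)$. Then $f$ and $\nabla f$ are constant on the flat $P=\{y:y_S=x_S\}$.*

**Proof.** The set $Z=\{y\in P:f(y)=f(x),\ \nabla f(y)=\nabla f(x)\}$ is closed and nonempty. Each $y\in Z$ lies in a relatively open box $V\subseteq f^{-1}(O)$ on which no $\partial_jf$ with $j\in S$ vanishes. By maximality, all other partial derivatives vanish on $V$. So on $V$ the function $f$, and hence also $\nabla f$, depends only on the coordinates in $S$. This gives $V\cap P\subseteq Z$. Thus $Z$ is also open in the connected set $P$, and $Z=P$. □

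**Proof of Theorem 4(a).** Let $c$ be a value of $f$. Lemma 1 with $O=(c-1/n,c+1/n)$ gives a flat of codimension at most $s$ on which $|f-c|<1/n$. Shrink it to codimension exactly $s$. Along a subsequence, the index set $S$ is fixed and $x_S$ converges. On the limiting flat, $f=c$. □

**Proof of Theorem 4(b).** We use induction on $s$, for all dimensions at once. For $s=0$ the function is constant. For $s\ge1$ we may assume that $S=\sigma_f(x)$ has $s$ elements for some $x$.

Suppose that some $\sigma_f(w)$ has $s$ elements and is disjoint from $S$. Apply Lemma 1 with $O=\mathbb R$ at both $x$ and $w$. The two flats intersect, so $\nabla f(x)=\nabla f(w)$, which is impossible.

Hence $|\sigma_f(w)\setminus S|\le s-1$ for all $w$. Fixing the coordinates in $S$ at any values therefore leaves a function with $(s-1)$-sparse gradient. The depth of $f$ is at most $s+D_{s-1}=D_s$. □

Repeatedly reading a set that meets all maximal patterns is a standard device for Boolean functions [3]. The matching example is a smooth staircase variant of the pointer function of Göös, Pitassi and Watson [8].

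**Proof of sharpness.** Arrange $D_s$ variables as cells in $s$ columns, with $s-c+1$ cells in column $c$. Consider the alphabet formed by two symbols $\mathsf 0,\mathsf 1$ and all lists $p=(p_1,\dots,p_c)$, where $1\le c\le s$ and $p_i$ is a cell of column $i$. The *pattern* of $p$ requires that

- the cells $p_1,\dots,p_{c-1}$ hold $\mathsf 0$;
- the cell $p_c$ holds $p$;
- the other cells of column $c$ hold $\mathsf 1$.

Each pattern involves exactly $s$ cells. Two distinct patterns, with lists of lengths $c\le c'$, conflict in column $c$.

Represent each symbol $a$ by a point $t_a\in[0,1]$ and a smooth bump $\phi_a$ with $\phi_a(t_a)=1$, the bumps having disjoint closed supports. For each pattern, form the product of the $s$ bumps that it prescribes, and let $f$ be the sum of these products. The products have disjoint closed supports, so $f$ has $s$-sparse gradient.

Now answer each newly read cell with $\mathsf 1$, unless it is the last unread cell of its column, in which case answer $\mathsf 0$. Suppose that only one cell remains unread, in column $c$. If it holds $\mathsf 0$, then every column contains $\mathsf 0$ and $f=0$. If it holds the list consisting of the $\mathsf 0$-cells of columns $1,\dots,c-1$ followed by itself, then $f=1$. So all $D_s$ cells must be read. □

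### 2.2. Order

Let $0\in E\subseteq[0,1]$. For $u:E^d\to\mathbb R$ and $A\subseteq[d]$, put
$$\Delta_Au(x,y)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}u(x_T,y_{-T}),\qquad u_A(x)=\Delta_Au(x,0).$$
Then $u=\sum_Au_A$ is the anchored decomposition [12]. The component $u_A$ depends only on $x_A$, and it vanishes when one of these coordinates is zero.

The operator $\Delta_A$ annihilates every function that is independent of some variable in $A$. It follows that $u$ has order at most $k$ if and only if $u_A=0$ for all $|A|>k$. In that case,
$$\Delta_Au(x,y)=u_A(x)\qquad\text{whenever }|A|=k\text{ and }y_A=0.\tag{1}$$

For a nondegenerate closed box $B\subset\mathbb R^m$, call a vertex even or odd according to the number of its coordinates that are lower endpoints. Let $[F]_B$ be the sum of $F$ over the even vertices minus its sum over the odd vertices. This quantity is additive under grid subdivisions of $B$. The point of the next lemma is that it assumes only one derivative.

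**Lemma 2.** *If $F\in C^1(B)$ and the product $\partial_1F\cdots\partial_mF$ vanishes identically, then $[F]_B=0$.*

**Proof.** We use induction on $m$, the case $m=1$ being clear. Write $B=[a,b]\times B'$. Since
$$[F]_B=\int_a^b[\partial_1F(t,\cdot)]_{B'}\,dt,$$
it suffices to fix $t$ and to show that $[G]_{B'}=0$ for $G=\partial_1F(t,\cdot)$.

First let $R\subseteq B'$ be a closed box on which $G$ has no zero. For $t'$ near $t$, the function $\partial_1F(t',\cdot)$ has no zero on $R$ either. The induction hypothesis then applies on $R$ to every power $F(t',\cdot)^p$, $p\in\mathbb N$. So the values of $F(t',\cdot)$ at the even vertices of $R$ have the same power sums as its values at the odd vertices. By Newton's identities, the two multisets of values agree.

Hence there is a bijection $\pi$ from the even to the odd vertices with $F(t',v)=F(t',\pi v)$ for all even $v$. There are finitely many bijections, so a single $\pi$ works along a sequence $t'\to t$ with $t'\ne t$. By continuity it also works at $t$. Taking difference quotients gives $G(v)=G(\pi v)$. Consequently $[\varphi\circ G]_R=0$ for every function $\varphi:\mathbb R\to\mathbb R$.

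Now fix $\theta>0$ and take $\varphi(w)=w\,1_{\{|w|>\theta\}}$. Subdivide $B'$ so finely that $G$ oscillates by at most $\theta$ on each piece. On each piece, either $G$ has no zero or $\varphi\circ G$ vanishes identically. Summing over the pieces gives $[\varphi\circ G]_{B'}=0$, and we let $\theta\to0$. □

**Proof of Theorem 4(c).** Let $|A|>s$ and suppose that $x_j>0$ for all $j\in A$. Apply Lemma 2 to $w_A\mapsto f(w_A,0)$ on $\prod_{j\in A}[0,x_j]$. This gives $f_A(x)=0$. □

### 2.3. Consequences on a lattice

For a map $h:[d]\to[m]$, define $Q_h(z)=(z_{h(j)})_{j\in[d]}$ as in [9]. If $u$ has depth at most $D$, the following facts are immediate from its decision tree.

- **(D1)** Each $x$ has a *certificate* $C(x)$: a set of at most $D$ indices such that $u(y)=u(x)$ whenever $y$ agrees with $x$ on $C(x)$.
- **(D2)** On a product of sets with at most $p$ elements each, where $p\ge2$, the function $u$ depends on at most $1+p+\dots+p^{D-1}\le p^D$ variables.
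- **(D3)** Fixing variables or composing with $Q_h$ increases neither depth nor order. The depth of a sum is at most the sum of the depths.

Let $\mathscr L=\{0,1/L,\dots,1\}$, where $L\ge r$, and put $q=L+1$. The next lemma uses the counting argument of Nisan and Szegedy [13]; see [1,17] for versions over larger alphabets.

**Lemma 3.** *A function $u$ on $\mathscr L^d$ of order at most $k\ge1$ and depth at most $D$ depends on at most $Dq^{k-1}$ variables.*

**Proof.** Suppose that $u$ depends on $x_j$. Then, for some $a\in\mathscr L$, the function $v(x_{-j})=u(a,x_{-j})-u(0,x_{-j})$ is nonzero. It has order at most $k-1$.

Take $A$ of largest size with $v_A\ne0$. By (1), however the coordinates outside $A$ are fixed, $v$ does not vanish identically. So $v\ne0$ on a fraction at least $q^{1-k}$ of the lattice. Wherever $v(x_{-j})\ne0$, we have $j\in C(x)$. Summing over $j$ and using $|C(x)|\le D$ finishes the proof. □

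To each lattice interval assign $r+1$ consecutive lattice points that include its endpoints. For $t$ in that interval, call this block $N(t)$. The Lagrange weights at $t$ for the nodes $N(t)$ sum to one, and their absolute values sum to at most a constant $\Lambda=\Lambda(r)\ge1$. Let $I$ be the tensor product of these piecewise polynomial interpolation rules. Then $Iu$ is continuous and is determined by the lattice values of $u$. The norm of $I$ can be exponential in $d$, but this growth does not occur on functions of bounded depth.

**Lemma 4.** (i) *If $u$ has depth at most $D$, then $\|Iu\|\le\Lambda^{(r+1)^D}\max_{\mathscr L^d}|u|$.*

(ii) *If $f\in\mathcal H^\alpha([0,1]^d)$ has depth at most $D$ and $g=f\circ Q_h$, then $\|g-Ig\|\le C(\alpha,D)L^{-\alpha}$. In particular this holds for $g=f$.*

**Proof.** (i) By (D2), $u$ depends on at most $(r+1)^D$ variables on $\prod_jN(x_j)$. In each remaining coordinate the weights sum to one.

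(ii) Fix $z$ and put $E_i=N(z_i)\cup\{z_i\}$. On $\prod_jE_{h(j)}$, the function $f$ depends on at most $K=(r+2)^D$ variables. Freeze all its other variables at their values in $Q_h(z)$, and call the result $f^*$. Then $f^*\circ Q_h=g$ on $\prod_iE_i$.

Let $P$ be the Taylor polynomial of degree $r$ of $f^*$ at $Q_h(z)$. Within sup-distance $r/L$ of that point, $|f^*-P|\le K^r(r/L)^\alpha$. The operator $I$ reproduces $P\circ Q_h$, and $(f^*-P)\circ Q_h$ depends on at most $K$ variables. Hence
$$|Ig(z)-g(z)|=\big|I\big((f^*-P)\circ Q_h\big)(z)\big|\le\Lambda^KK^r(r/L)^\alpha.\qquad\square$$

## 3. Optimal algorithms for optimization

Let $f\in\mathcal G_{\alpha,d,s}$. By Theorem 4(a), there are a point $x^*$ and a set $S$ with $|S|=s$ such that
$$f(y)=\min f\qquad\text{whenever }y_S=x^*_S.\tag{2}$$
The unknown set $S$ will play the role that the support plays in [9].

### 3.1. Deterministic algorithms

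We prove the first assertion of Theorem 3. Its left inequality follows from the inclusion of the classes.

Take $L=\lceil C\varepsilon^{-1/\alpha}\rceil$ with $C$ large, and split $[0,1]$ into $sL$ equal intervals. Run an optimal deterministic algorithm for $\mathcal F_{\alpha,d,s}$ with accuracy $c\varepsilon$ on the zero function. Let $x^{(1)},\dots,x^{(n)}$ be its queries.

For small $c$, every assignment of intervals to $s$ coordinates is realized by some $x^{(i)}$. Otherwise a negative bump in those coordinates, with amplitude of order $(sL)^{-\alpha}$ and hence larger than $2c\varepsilon$, could not be distinguished from zero. This is the covering argument from the proof of [9, Theorem 4].

Label the $sL$ intervals by the pairs in $\{0,1/L,\dots,1-1/L\}\times[s]$. The labels of the coordinates of $x^{(i)}$ then form a vector $a^{(i)}$ and a map $h_i:[d]\to[s]$. Define
$$g_i(z)=f\big(a^{(i)}+Q_{h_i}(z)/L\big),\qquad z\in[0,1]^s.$$
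For some $i$, the map $h_i$ is injective on $S$ and $0\le x^*_j-a_j^{(i)}\le1/L$ for all $j\in S$. By (2), $\min_i\min g_i=\min f$.

The function $w\mapsto L^\alpha f(a^{(i)}+w/L)$ belongs to $\mathcal G_{\alpha,d,s}$. Apply Lemma 4(ii) to it with the lattice $\{0,1/r,\dots,1\}$. This shows that $(r+1)^s$ queries determine $g_i$ to within $O(L^{-\alpha})$. Thus $(r+1)^sn$ queries determine $\min f$ to within $\varepsilon$. □

### 3.2. Randomized algorithms

Here Algorithm 1 of [9] turns out to work on the larger class. Draw $\lceil(s^s/s!)\log(1/\delta)\rceil$ independent uniform maps $h:[d]\to[s]$. For each of them, query $f\circ Q_h$ on $\mathscr L^s$. Return the least of the numbers $\min I(f\circ Q_h)$.

Each $h$ is injective on $S$ with probability $s!/s^s$, so with probability at least $1-\delta$ one of them is. For that map, (2) gives $\min f\circ Q_h=\min f$. For every map, $\min f\circ Q_h\ge\min f$. By Theorem 4(b) and Lemma 4(ii), the error is then $O(L^{-\alpha})$. Choosing $L\asymp\varepsilon^{-1/\alpha}$ proves Theorem 2 for OPT. □

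## 4. Optimal algorithms for approximation

By Lemma 4(ii), it is enough to recover $f$ on $\mathscr L^d$. On this lattice $f$ can depend on a number of variables that grows with $L$, so hashing into $s$ groups no longer separates them.

### 4.1. Deterministic algorithms

Put $K=(s+1)^{2D_s}$. Choose a family $\mathscr H$ of maps $[d]\to\{0,\dots,s\}$ that realizes every assignment on every set of at most $K$ indices. By a union bound, $O(\log d)$ uniform random maps have this property with positive probability. Query $f$ at $Q_h(z)$ for all $h\in\mathscr H$ and all $z=(z_0,\dots,z_s)$ with $z_0=0$ and $z_1,\dots,z_s\in\mathscr L$. This takes $O(L^s\log d)$ queries.

Suppose that $f,f'\in\mathcal G_{\alpha,d,s}$ give the same answers, and let $u=f-f'$. By (D2) and (D3), $u$ depends on at most $K$ variables on each set $\{0,z_1,\dots,z_s\}^d$. By the choice of $\mathscr H$, it therefore vanishes on each such set.

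In particular, $u$ vanishes at all lattice points with at most $s$ nonzero coordinates. So $u_A=0$ on the lattice for $|A|\le s$. By Theorem 4(c), $u=0$ on $\mathscr L^d$. The answers thus determine $If$, and Lemma 4(ii) completes the proof of Theorem 3. □

### 4.2. Randomized algorithms

The algorithm has three ingredients: a test for constancy, a recursive recovery procedure, and a way of identifying variables. The test will be run about $q^{s-1}$ times. To avoid losing a factor $\log q$, its failure probability must be polynomially small in $q$ at no extra cost.

From now on $q$ is prime, and we identify $i/L\in\mathscr L$ with $i\in\mathbb F_q$.

**Lemma 5.** *Let $u:\mathbb F_q^n\to\mathbb R$ be nonconstant and of order at most $k\le q$. Let $M\in\mathbb F_q^{n\times k}$ and $b\in\mathbb F_q^n$ be uniform and independent. Then $u$ is constant on $b+M\mathbb F_q^k$ with probability at most $2(k/q)^{2^{-k}}$.*

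**Proof.** Write $u(x)=\sum_\xi\hat u(\xi)e(\xi\cdot x)$, where $e(t)=\exp(2\pi it/q)$. Only frequencies with at most $k$ nonzero entries occur. By decreasing $k$ and discarding columns of $M$, we may assume that $\hat u(\zeta)\ne0$ for some $\zeta$ whose support $A$ has exactly $k\ge1$ elements.

The square submatrix $M_A$ is singular with probability at most $k/q$. Fix $M$ with $M_A$ invertible, and fix $b_{-A}$. The Fourier coefficient of $t\mapsto u(b+Mt)$ at the nonzero frequency $M^\top\zeta$ is
$$P(b_A)=\sum_{\xi:\ M^\top\xi=M^\top\zeta}\hat u(\xi)e(\xi\cdot b).$$
It suffices to bound the density $\rho$ of the zero set $Z\subseteq\mathbb F_q^A$ of $P$.

If a frequency $\xi$ contributes to this sum and has no zero entry in $A$, then its support is $A$. Invertibility of $M_A$ then forces $\xi=\zeta$. All other terms are annihilated by $\Delta_A$. Hence, for some $c\ne0$,
$$\Delta_AP(w,w')=c\prod_{j\in A}\big(e(\zeta_jw_j)-e(\zeta_jw_j')\big).$$
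So $Z$ can contain $\prod_{j\in A}\{w_j,w'_j\}$ only if $w_j=w'_j$ for some $j$. For independent uniform $w,w'$, this has probability at most $k/q$.

On the other hand, $k$ applications of the Cauchy–Schwarz inequality show that $Z$ contains this product with probability at least $\rho^{2^k}$, as in Erdős's box theorem [7]. Thus $\rho\le(k/q)^{2^{-k}}$. □

By the *test of order $k$* we mean evaluating $u$ on $s2^{s+1}$ independent sets $b+M\mathbb F_q^k$ and looking for a value different from $u(0)$. For $k\le s$ it costs $O(q^k)$ queries. For large $q$, Lemma 5 shows that it misses a nonconstant function of order at most $k$ with probability at most $q^{-s}$.

For $B\subseteq H\subseteq[n]$ and $a\in\mathscr L^B$, define
$$u_{B,a}(x_{-H})=\sum_{T\subseteq B}(-1)^{|B\setminus T|}u(a_T,0_{H\setminus T},x_{-H})=\sum_{A:\ A\cap H=B}u_A(a,x_{-H}).\tag{3}$$
The second equality is Möbius inversion.

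---

**Algorithm 1** Recovery on the lattice

**Input:** Query access to $u:\mathscr L^n\to\mathbb R$ of order at most $k$.

1. Query $u(0)$. If $k=0$, return this constant. Otherwise set $H=\emptyset$.
2. Apply the test of order $k$ to $u(0_H,\cdot)$. If it finds no $x$ with $x_H=0$ and $u(x)\ne u(0)$, go to Step 4.
3. For the point $x$ found, write $v(T)=u(x_T,0)$. Set $T=\emptyset$ and $p=n$. While $v(T)=u(0)$:
   - find by bisection an index $j\le p$ with $v(T\cup[j-1])=u(0)\ne v(T\cup[j])$;
   - add $j$ to $T$ and set $p=j-1$.

   Then add $T$ to $H$ and return to Step 2.
4. For each $B\subseteq H$ with $1\le|B|\le k$ and each $a\in\mathscr L^B$, recover $u_{B,a}$ recursively, with order bound $k-|B|$.

**Output:** The function $x\mapsto u(0)+\sum_Bu_{B,x_B}(x_{-H})$, summed over the sets $B$ of Step 4.

---

The bisection in Step 3 is the usual search for a relevant variable [2].

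**Proposition 1.** *Fix $D$ and $1\le k\le s$, and let $n\ge2$. If $u$ has order at most $k$ and depth at most $D$, then Algorithm 1 makes $O(q^k+q^{k-1}\log n)$ queries and returns $u$ with probability $1-O(1/q)$.*

**Proof.** Step 3 maintains $v(T\cup[p])\ne u(0)$, so the bisection is always possible. Every index added to $T$ is a new index on which $v$ depends. In particular it lies outside $H$, since $x_H=0$. By (D2), there are at most $2^D$ such indices, so Step 3 costs $O(\log n)$ queries.

When Step 3 ends, $u(x_T,0)\ne u(0)$, so $T$ meets the certificate $C(0)$. The successive sets $T$ are disjoint. Hence Step 3 is executed at most $D$ times, and $|H|\le D2^D$.

By (3), the function $u_{B,a}$ has order at most $k-|B|$ and depth at most $2^kD$, and each of its values costs at most $2^k$ values of $u$. This holds whether or not a test has erred. The recursion has at most $k$ levels, so all depths stay bounded. The numbers $N_k$ of queries and $t_k$ of tests therefore satisfy $N_0=1$, $t_0=0$ and
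$$N_k\lesssim q^k+\log n+\sum_{i=1}^kq^iN_{k-i},\qquad t_k\lesssim1+\sum_{i=1}^{k}q^it_{k-i}.$$
By induction, $N_k=O(q^k+q^{k-1}\log n)$ and $t_k=O(q^{k-1})$.

With probability $1-O(q^{k-1-s})$, no test errs. Then, in every call, $u(0_H,\cdot)$ is constant when Step 4 is reached. By (3) and induction, the output is $\sum_Au_A=u$. □

Applied directly to $f$, Proposition 1 gives the bound $O(\varepsilon^{-s/\alpha}+\varepsilon^{-(s-1)/\alpha}\log d)$ using lattice queries only. To remove $d$, we recover a hashed copy of $f$ and identify its variables afterwards. We read an index from the ratio of two measurements, an idea from sparse recovery [10] that was combined with finite differences in [15].

**Lemma 6.** *Let $F(x)=\psi(x_j)$ on $[0,1]^d$, where $j$ and $\psi\in\mathcal H^\alpha([0,1])$ are unknown. Suppose that we are given $\eta\in(0,1/2]$ and $a,b\in[0,1]$ with $|\psi(a)-\psi(b)|\ge\eta$. Then a deterministic procedure finds $j$ from $O(\log(1/\eta))$ values of $F$.*

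**Proof.** Put $\gamma=\eta/(2\Lambda)$, and note that $\psi(t)=F(t\mathbf 1)$. Repeatedly bisect the interval between $a$ and $b$, keeping the half with the larger absolute increment. After $O(\log(1/\eta))$ steps its length $w$ satisfies $w^{\alpha-1}\le\gamma$. By the mean value theorem, it contains a point $t^*$ with $|\psi'(t^*)|\ge\eta$.

On this interval, $\psi'$ is within $w^{\alpha-1}$ of its Taylor polynomial of degree $r-1$ at $t^*$. Interpolating that polynomial at the equispaced nodes $t_0,\dots,t_r$ of the interval gives
$$\eta\le\Lambda\big(\max_l|\psi'(t_l)|+\gamma\big).$$
Hence $\max_l|\psi'(t_l)|\ge\gamma$.

Choose $c_0,\dots,c_r$ with $\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $r$. For $v\in[0,1]^d$, Taylor's formula gives
$$Y_l(v):=\tau^{-1}\sum_{i=0}^rc_iF(t_l\mathbf 1+i\tau v)=v_j\psi'(t_l)+O(|\tau|^{\alpha-1}).$$
Choose the sign of $\tau$ so that the points stay in the cube, and take $|\tau|$ so small that the error is at most $\gamma/(10d)$.

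Pick $l$ maximizing $|Y_l(\mathbf 1)|$, so that $|Y_l(\mathbf 1)|\ge0.9\gamma$. For $v=(1/d,2/d,\dots,1)$ we obtain
$$\Big|\frac{Y_l(v)}{Y_l(\mathbf 1)}-\frac jd\Big|\le\frac{2}{9d}.$$
This determines $j$ with $O(1)$ further queries. □

Lemma 6 makes queries off the lattice, where variables that are invisible on the lattice can affect $f$. The next algorithm removes these variables by random thinning.

---

**Algorithm 2** Approximation of functions with sparse gradients

**Input:** Query access to $f\in\mathcal G_{\alpha,d,s}$, and a large prime $q=L+1$. Put $\eta=L^{-\alpha}$ and $m=q^{2s}$.

1. Draw a uniform map $h:[d]\to[m]$. Recover $g=f\circ Q_h$ on $\mathscr L^m$ by Algorithm 1 with $k=s$.
2. Call $i\in[m]$ *strong* if there are $z,z'\in\mathscr L^m$ that differ only in coordinate $i$ and satisfy $|g(z)-g(z')|\ge\eta$. For each strong $i$, fix such a pair, put $y=Q_h(z)$, $a=z_i$, $b=z'_i$ and $T=h^{-1}(i)$, and do the following.
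   - (a) Repeat $t=\lceil C\log q\rceil$ times: draw a uniform subset $T'\subseteq T$ and query $f$ at $(b\mathbf 1_{T'},y_{-T'})$. Replace $T$ by $T'$ if the answer differs from $g(z)$, and by $T\setminus T'$ otherwise.
   - (b) Run the procedure of Lemma 6 on $x\mapsto f(x_T,y_{-T})$, and record the index found.

**Output:** $If^W$, where $W$ is the set of recorded indices and $f^W(x)=f(x_W,0)$. The lattice values of $f^W$ are read from $g$.

---

**Proof of Theorem 2 for APP.** Let $J$ be the set of variables on which $f|_{\mathscr L^d}$ depends. By Theorem 4 and Lemma 3, $|J|\le D_sq^{s-1}$. So $h$ is injective on $J$ with probability $1-O(q^{-2})$.

By (D3) and Proposition 1, Step 1 costs $O(q^s+q^{s-1}\log m)=O(q^s)$ queries and succeeds with probability $1-O(1/q)$. Condition on an outcome in which both events hold. On the lattice, $g$ is then just $f$ with each $j\in J$ renamed $h(j)$.

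*Identification.* Let $i$ be strong. Then $h^{-1}(i)\cap J$ consists of a single index $j$. The function $\psi(w)=f(w,y_{-j})$ lies in $\mathcal H^\alpha([0,1])$, and $\psi(a)=g(z)$, $\psi(b)=g(z')$.

All queries in Step 2(a) are lattice points, so each answer reveals whether $j\in T'$. Hence $j$ stays in $T$, while any other given index survives with probability at most $2^{-t}$.

Consider the run of Lemma 6 on the ideal function $x\mapsto\psi(x_j)$. Its queries $x^{(1)},\dots,x^{(N)}$, where $N=O(\log q)$, do not depend on the thinning. Let $C^*$ be the union of the certificates of $f$ at the points $(x_j^{(l)},y_{-j})$, $l\le N$. If $T\cap C^*\subseteq\{j\}$, then (D1) gives
$$f(x^{(l)}_T,y_{-T})=\psi(x^{(l)}_j)\qquad\text{for all }l\le N.$$
In that case the actual run coincides with the ideal one and returns $j$. The condition fails with probability at most $ND_s2^{-t}\le q^{-s}$, provided that $C$ is large.

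There are at most $|J|$ strong indices. So Step 2 costs $O(q^{s-1}\log q)$ queries and succeeds throughout with probability $1-O(1/q)$.

*Error.* After a successful run, changing a single coordinate outside $W$ on the lattice changes $f$ by less than $\eta$. Fix $x\in\mathscr L^d$ and set its coordinates outside $W$ to zero, one at a time. By (D2) applied to $\prod_j\{0,x_j\}$, at most $2^{D_s}$ of these steps change the value. Thus $|f-f^W|\le2^{D_s}\eta$ on $\mathscr L^d$. Since $f-f^W$ has depth at most $2D_s$, Lemma 4 yields
$$\|f-If^W\|\le\|f-If\|+\|I(f-f^W)\|=O(L^{-\alpha}).$$

Finally, choose a prime $q$ between $C'\varepsilon^{-1/\alpha}$ and $2C'\varepsilon^{-1/\alpha}$, with $C'$ large. The error is then at most $\varepsilon$ with probability at least $1-\delta$. Stopping any run that exceeds the budget of a successful run bounds the cost by $O(q^s)=O(\varepsilon^{-s/\alpha})$. □

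## 5. Related classes of functions

### 5.1. Functions of lower order

Section 4.2 uses only smoothness, order and depth. Replacing $s$ by $k$ and $D_s$ by $D$ in that section gives the following upper bound. The lower bound comes from the subclass $\mathcal F_{\alpha,d,k}$.

**Theorem 5.** *Fix $1\le k\le D$ and let $d\ge k$. For the functions in $\mathcal H^\alpha([0,1]^d)$ of order at most $k$ and depth at most $D$, the randomized complexity of both OPT and APP has order $\varepsilon^{-k/\alpha}$, uniformly in $d$.*

For example, the members of $\mathcal G_{\alpha,d,s}$ with only pairwise interactions have complexity of order $\varepsilon^{-2/\alpha}$, for every fixed $s\ge2$.

### 5.2. Convex functions

On the whole space, convexity prevents the support from moving. A differentiable convex function on $\mathbb R^d$ is $C^1$, and the proof of Lemma 1 applies on $\mathbb R^d$ without change. So if its gradient is $s$-sparse, it is constant on an affine subspace $\{y:y_S=x_S\}$ with $|S|\le s$. A finite convex function that is constant on a line is constant on every parallel line. Hence the function depends only on $x_S$.

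In particular, in the unconstrained convex setting of [18], the gradient sparsity assumption (A3) already implies the function sparsity assumption (A5).

### 5.3. Lipschitz functions

Continuity of the gradient is essential. For $\omega\in\{0,1\}^d$, let
$$f_\omega(x)=\min\{\|x-\omega\|_\infty,\,1/2\}.$$
These functions are $1$-Lipschitz and have $1$-sparse gradient almost everywhere. They have minimum zero, and they differ from the constant $1/2$ on $2^d$ disjoint sets.

An algorithm that makes $n$ queries to the constant $1/2$ visits one particular such set with probability at most $n2^{-d}$. For $\varepsilon<1/4$, distinguishing the corresponding $f_\omega$ from the constant therefore requires $n\ge(1-2\delta)2^d$. So for $\delta<1/2$ the curse of dimensionality returns, already with $s=1$.

## 6. Concluding remarks

For smooth functions, a sparse gradient is enough to make the randomized complexity of optimization and approximation that of an $s$-variate problem. No fixed set of relevant variables is needed, because continuity of the gradient forces the local supports into a decision tree of depth at most $s(s+1)/2$.

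Three limitations remain. Our constants grow very quickly with $s$, and we have not tried to optimize them. Algorithm 2 relies on exact function values, both in its equality tests and in finite differences whose step shrinks with $d$. Finally, we do not claim that the deterministic approximation bound in Theorem 3 is optimal.
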